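\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\imp}{\rightarrow}
\newcommand{\skt}{\operatorname{skt}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\apr}{\operatorname{apr}}
\newcommand{\Pow}{\mathcal{P}}

\title{The Cost of Model Building via Approximation and Instantiation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
The calculus of Teucke and Weidenbach approximates a first-order clause set by monadic shallow linear Horn clauses and instantiates the input whenever a refutation of the approximation cannot be lifted. We ask how many instances it takes to make the approximation satisfiable. The relevant quantity is the \emph{clash distance} of a failed refutation: the length of a shortest chain of identifications between two different symbols. Up to a factor polynomial in the size of the refutation, it is a lower bound for every clause set and every approximation by logically stronger clauses with linear positive part. For Horn sets that consist of one derivation tree it is also an upper bound, achieved by the original approximation. We deduce that a non-recursive Horn set has an instantiation with a satisfiable approximation exactly if it has a model over infinite trees. Where such an instantiation exists, its least size is in the worst case exponential for two unit clauses and triply exponential for non-recursive Horn sets. Both bounds are attained by sets with a two-element model, and the lower bounds persist under straight dismatching constraints.
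\end{abstract}

\section{Introduction}\label{sec:intro}

The approximation-refinement calculus of Teucke and Weidenbach~\cite{TW15} translates a clause set into the decidable monadic shallow linear Horn (mslH) fragment. A model of the translation yields a model of the input. A refutation of the translation is either lifted to the input or used to replace an input clause by several of its instances, after which the loop starts again. Its authors expect the calculus to work well on problems that are close to mslH, in the sense that few refinements suffice. They also raise the possibility of other target fragments, and have since developed one with non-Horn clauses and dismatching constraints~\cite{TW17,TW20}.

Two limits of the method are known. It diverges on the clauses $P(x,x)$; $P(y,g(y))\imp$~\cite{TW17}, and the mslH fragment has the finite model property~\cite{TVW19}. Neither says what success costs when it is possible, or whether a more precise approximation would lower the cost. In this paper we address both questions.

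For example, take the satisfiable clause set
\[
P(f(x,x));\qquad P(f(f(a,y),f(y,b)))\imp .
\]
The approximation replaces the first clause by $P(f(x,x'))$ and is refuted in one resolution step. Lifting fails because it would require $a=y=b$. A refinement that separates $x=f(a,a)$ from $x=f(a,b)$ removes this refutation for $y=a$, but the same step may return with $y=b$. In the end $f(a,a)$, $f(a,b)$ and $f(b,b)$ have to lie in three different instances. The chain of equations from $a$ to $b$ can break at any of its links, and every link has to be paid for.

We show that this accounting is correct in general. A \emph{scheme} is a refutation whose unification conditions have not been checked. Its \emph{clash distance} $\ell$ is the length of a shortest chain of the above kind. It is computable in polynomial time, and it is infinite exactly if the conditions are solvable over infinite trees. For a fixed finite signature with infinitely many ground terms, and without equality, we prove the following.

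\begin{enumerate}
\item If a clause set has a scheme of size $n$, then at least $\ell/(25n^2)$ instances are needed before an approximation can be satisfiable (Theorem~\ref{thm:lower}). This holds for every approximation that entails the instances and has no repeated variable in the positive part of a clause, even if it belongs to no decidable fragment.
\item If a Horn set consists of a single derivation tree of size $n$, then $O(n^2\ell)$ instances suffice for the approximation of~\cite{TW15} (Theorem~\ref{thm:tree}). On these sets no approximation of the above kind saves more than a polynomial factor.
\item There are pairs of unit clauses of size $O(n)$, with a two-element model, for which the required number of instances is finite but at least $5\cdot2^n$. For two unit clauses this is optimal up to a constant factor in the exponent (Theorem~\ref{thm:units}).
\item For a non-recursive Horn set, finitely many instances suffice exactly if it has a model over infinite trees. The worst case is then triply exponential, even for sets with a two-element model (Theorems~\ref{thm:nonrec} and~\ref{thm:triple}).
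\end{enumerate}

The lower bounds hold for every refinement strategy, and they carry over to the number of refinement steps in the calculus with straight dismatching constraints (Theorem~\ref{thm:sdc}). The upper bounds exhibit an instantiation. They do not assert that a given strategy finds it.

Section~\ref{sec:approx} recalls the calculus and defines its cost. Section~\ref{sec:clash} introduces the clash distance. The general bounds are proved in Section~\ref{sec:cost}, and the hard clause sets are constructed in Section~\ref{sec:hard}. Section~\ref{sec:future} discusses open questions and related work.

\section{Approximation and Instantiation}\label{sec:approx}

We work in first-order logic without equality. The set $\Sigma$ of function symbols is finite and contains a constant and a symbol $g$ of positive arity. It is regarded as fixed in $O$-notation. Terms and substitutions are over $\Sigma$ unless stated otherwise. Clauses are non-empty and written $\Gamma\imp\Delta$. The atoms of $\Gamma$ are the \emph{premises}, and the atom in $\Delta$ of a Horn clause is its \emph{head}. Input clause sets $N$ are finite. The \emph{size} of an expression is its number of occurrences of symbols and variables. A term is \emph{linear} if no variable occurs twice in it. A substitution is linear if no variable occurs twice in its values taken together. A clause is \emph{positive linear} if no variable occurs twice in $\Delta$. The \emph{skeleton} $\skt$ of a term, atom, clause or clause set is obtained by replacing every variable occurrence by a fresh variable.

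\subsubsection{The Approximation.}
An \emph{mslH approximation} results from applying the following rules of~\cite{TW15} exhaustively, in this order.
\begin{description}
\item[Monadic] Replace every atom $P(t_1,\dots,t_k)$, $k>1$, by $T(f_P(t_1,\dots,t_k))$, where $T$ and $f_P$ are fresh.
\item[Horn] Delete all but one of the positive literals of a non-Horn clause.
\item[Shallow] Replace $\Gamma\imp E[s]$ by $S(x),\Gamma_1\imp E[x]$ and $\Gamma_2\imp S(s)$. Here $s$ is a non-variable proper subterm of the argument of $E$, $S$ and $x$ are fresh, and $\Gamma_1\cup\Gamma_2=\Gamma$.
\item[Linear] If $x$ occurs twice in the head of $\Gamma\imp E$, rename one of these occurrences to a fresh $x'$ and add the premises $\Gamma\{x\mapsto x'\}$.
\end{description}
We assume that a premise $S(x)$ created by a Shallow step is later passed to the clause whose head contains $x$, and only to that clause. Other premises may be distributed arbitrarily. The lower bounds on the quantity $\lin$ defined below do not depend on this convention.

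\begin{definition}[Instantiation]
A \emph{cover} of a clause $C$ is a finite set of substitutions for its variables such that every grounding substitution for these variables is an instance of one of them. An \emph{instantiation} $N'$ of $N$ chooses a cover for each $C\in N$ and consists of the resulting instances $C\tau$. Its size $|N'|$ is the total number of substitutions in these covers.
\end{definition}

Every refinement in~\cite{TW15} replaces a clause by its instances under a cover, where we read the covering condition for specific instances literal by literal. Any sequence of refinements therefore produces an instantiation. We allow arbitrary covers, including non-linear ones.

\begin{definition}[Cost]
A \emph{linear strengthening} of $N'$ is a set $M$ of positive linear clauses, possibly with additional function and predicate symbols, such that $M\models N'$. We write $\lin(N)$ for the least size of an instantiation of $N$ that has \emph{some} satisfiable linear strengthening. We write $\apr(N)$ for the least size of an instantiation \emph{all} of whose mslH approximations are satisfiable. Either value is $\infty$ if there is no such instantiation.
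\end{definition}

The result of a Horn, Shallow or Linear step entails the replaced clause. Hence an mslH approximation becomes a linear strengthening once we add the clauses $P(\bar x)\imp T(f_P(\bar x))$ and $T(f_P(\bar x))\imp P(\bar x)$, which do not affect its satisfiability. It follows that $\lin(N)\le\apr(N)$, and that a run of the calculus that finds a model of $N$ has built an instantiation of size at least $\lin(N)$. The indirect Horn lifting of~\cite{TW15} is covered as well, since it replaces a clause by one of its literals.

\subsubsection{What Approximation Loses.}
Let $I$ be a Herbrand interpretation, possibly over a larger signature. The elements of its \emph{power structure} $\Pow(I)$ are the non-empty sets of ground terms. Functions act by
\[
f(X_1,\dots,X_k)=\{f(u_1,\dots,u_k)\mid u_1\in X_1,\dots,u_k\in X_k\},
\]
and $P(X_1,\dots,X_k)$ holds if $P(u_1,\dots,u_k)\in I$ for all choices of $u_i\in X_i$. Thus different occurrences of a variable range over its set independently. The next lemma is a clausal form of the classical preservation of linear identities~\cite{Gautam57}.

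\begin{lemma}[Power Structure]\label{lem:power}
If $I$ is a Herbrand model of a linear strengthening $M$ of $N'$, then $\Pow(I)\models N'$.
\end{lemma}

\begin{proof}
It suffices to show $\Pow(I)\models M$. Suppose an assignment $\xi$ falsifies a clause $\Gamma\imp\Delta$ of $M$. For each atom of $\Delta$ we can choose elements of the sets $\xi(x)$ that turn it into an atom outside $I$. No variable occurs twice in $\Delta$, so these choices extend to one substitution $\theta$ with $x\theta\in\xi(x)$ for all $x$. Since $\Gamma$ is true under $\xi$, we have $\Gamma\theta\subseteq I$. This contradicts $I\models M$.\qed
\end{proof}

\subsubsection{What Approximation Keeps.}
It was observed in~\cite{TW15} that the approximation retains term skeletons. We need this in the following form.

\begin{lemma}[Skeleton]\label{lem:skeleton}
If $N'$ is Horn and $\skt(N')$ is satisfiable, then every mslH approximation of $N'$ is satisfiable.
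\end{lemma}

\begin{proof}
The Monadic rule commutes with $\skt$ and preserves satisfiability, so assume it has been applied. Let $I$ be a Herbrand model of $\skt(N')$. Clauses without a head are not changed further and hold in $I$.

A clause $\Gamma\imp E$ is cut by Shallow steps into pieces that form a tree. The root piece has the head predicate of $E$. Every other piece defines the fresh predicate of a subterm occurrence of $E$. A piece has a premise $S(x)$ for each of its children, and every atom of $\Gamma$ occurs in some piece. Linear steps only rename original variables in heads and add premises.

Extend $I$ by the least interpretation of the fresh predicates that satisfies the non-root pieces. Consider a ground instance of a piece whose premises are true. By induction from the leaves, the argument of its head is an instance of the skeleton of the corresponding subterm of $E$, and every atom of $\Gamma$ occurring in this piece or below it has a true instance. For the root piece, the head is therefore true because $I\models\skt(\Gamma\imp E)$.\qed
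\end{proof}

\section{Measuring the Failure of Lifting}\label{sec:clash}

We represent a refutation by its connections, as in~\cite{Andrews81,Bibel81}, but do not require them to be unifiable.

\begin{definition}[Scheme]
A \emph{scheme} $\pi$ of $N$ consists of variable disjoint copies $C_1,\dots,C_k$ of clauses of $N$, $k\ge1$, and a set of \emph{links}. A link $(A,B)$ joins a positive and a negative atom occurrence with the same predicate. Every choice of one literal from each copy must contain both ends of some link. The size of $\pi$ is the total size of its copies.
\end{definition}

If $\sigma$ unifies all links, then $\{C_1\sigma,\dots,C_k\sigma\}$ is propositionally unsatisfiable, and so it is a conflicting core in the sense of~\cite{TW15}. We also consider the algebra of all finite and infinite $\Sigma$-trees. Unifiers and models in this algebra are said to be \emph{over infinite trees}.

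\subsubsection{The Position Graph.}
Let $r$ be the largest arity of a symbol of $\Sigma$ or a predicate of $\pi$. Give every symbol occurrence in $\pi$ exactly $r$ arguments by appending fresh \emph{padding variables}. The position graph has two kinds of vertices:
\begin{itemize}
\item the occurrences of function and predicate symbols in $\pi$, which are called \emph{marked} and have \emph{depth} $0$;
\item the pairs $(x,w)$ of a variable $x$ and a word $w\in\{1,\dots,r\}^*$, which have depth $|w|+1$.
\end{itemize}
For marked $v$, let $v\cdot i$ be its $i$-th argument, where a variable $x$ stands for $(x,\varepsilon)$. Put $(x,w)\cdot i=(x,wi)$, and extend this notation to words. We identify an atom occurrence with the occurrence of its predicate. For every link $(A,B)$ and every word $q$ there is an undirected edge between $A\cdot q$ and $B\cdot q$. The depth of a path is the largest depth of its vertices. By $\delta(v)$ we denote the distance from $v$ to a nearest marked vertex, which may be $\infty$.

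\begin{definition}[Clash Distance]
The \emph{clash distance} $\ell(\pi)$ is the least distance between two marked vertices with different symbols, and $\infty$ if no such vertices are connected.
\end{definition}

\begin{example}
Link the two clauses $P(f(x,x))$ and $P(f(f(a,y),f(y,b)))\imp$. The component of $a$ is the path $a,\ (x,1),\ (y,\varepsilon),\ (x,2),\ b$, and the clash distance is $4$. For $P(x,x)$ and $P(y,g(y))\imp$ it is $\infty$, although the atoms are not unifiable.
\end{example}

\begin{lemma}[Paths]\label{lem:paths}
Let $\pi$ be a scheme of size $n$.
\begin{enumerate}
\item[(i)] The depths of adjacent vertices differ by at most $n$.
\item[(ii)] $\delta(v)\le\delta(v\cdot i)$ for all $v$ and $i$.
\item[(iii)] Connected marked vertices are joined by a shortest path of depth at most $n^2$.
\item[(iv)] If the links have a simultaneous unifier over infinite trees, then $\ell(\pi)=\infty$. Otherwise $\ell(\pi)<2^n$.
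\item[(v)] $\ell(\pi)$ is computable in time polynomial in $n$ and $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $v\mapsto v\cdot i$ sends edges to edges and raises depths by at most one. We also need a converse. A vertex of depth at least $2$ has a unique representation as $u\cdot i$. Consider a path on which all inner vertices, and at least one end of every edge, have depth at least $2$. Write each edge as $\{A\cdot qi,B\cdot qi\}$ and replace it by $\{A\cdot q,B\cdot q\}$. By uniqueness, all edges use the same $i$ and the new edges again form a path. We call it the \emph{pull-back}. It has the same length, positive depths drop by one, and ends of depth at most $1$ become marked.

(i) The depths of $A\cdot q$ and $B\cdot q$ both lie between $|q|-n$ and $|q|$.

(ii) This is clear if $v$ is marked or $\delta(v\cdot i)=\infty$. Otherwise take a shortest path from $v\cdot i$ to a marked vertex and cut it at its first vertex of depth at most $1$. The pull-back of the first part leads from $v$ to a marked vertex.

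(iii) For connected marked $e,e'$ let $h(e,e')$ be the least depth of a shortest path between them. There are at most $n^2$ such pairs. So it suffices to show that if $h$ omits a value $H\ge1$, then it takes no larger value. Otherwise choose a pair with the least value $H'>H$, and cut a witnessing path at all vertices of depth at most $1$. Each piece with inner vertices pulls back to a path of depth less than $H'$ between marked vertices. The pull-back is a shortest path, since the image of a shorter one would shorten the piece. By the choice of $H$ and $H'$, we may replace it by an equally short path of depth less than $H$. Taking images again gives a shortest path of depth at most $H$ for the chosen pair, a contradiction.

(iv) Given a unifier $\theta$, label each marked vertex by its symbol. Label $(x,w)$ by the symbol of $x\theta$ at $w$, or by a blank if there is no such position or $x$ is a padding variable. Adjacent vertices get the same label, so $\ell(\pi)=\infty$.

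For the second claim we run the usual unification closure~\cite{Huet76} with weights. Grow a forest on the at most $n$ vertices that are marked or of the form $(x,\varepsilon)$ for a non-padding $x$. As long as possible, join two different components in one of two ways:
\begin{itemize}
\item by a link, with weight $1$;
\item by $\{e\cdot i,e'\cdot i\}$, where $e,e'$ are marked, lie in one component and carry the same symbol of arity at least $i$. The weight is the current total weight of the forest.
\end{itemize}
Each weight bounds the distance of the two ends in the position graph. After $j\ge1$ steps the total weight is at most $2^{j-1}$, and there are fewer than $n$ steps. If finally a component contains two different symbols, then $\ell(\pi)<2^n$. Otherwise each component with a marked vertex has a well-defined symbol and well-defined argument components. Assigning a constant to the other components and unfolding gives a unifier over infinite trees.

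(v) Let $\lambda_H(e,e')$ be the least length of a path of depth at most $H$ between marked $e,e'$. The values $\lambda_1$ are distances in the finite subgraph of depth at most $1$. By cutting and pulling back as in (iii), the values $\lambda_{H+1}$ are distances in this subgraph with additional edges $\{e\cdot i,e'\cdot i\}$ of weight $\lambda_H(e,e')$. By (iii), $n^2$ rounds suffice. Each round adds only polynomially many bits to the numbers.\qed
\end{proof}

\section{The Cost of Refinement}\label{sec:cost}

A substitution $\tau$ for the variables of a copy \emph{exposes} the vertex $(x,w)$ \emph{with} $h$ if $x\tau$ has the function symbol $h$ at position $w$. A cover of a clause is transferred to each of its copies by renaming.

\subsubsection{The Lower Bound.}
Imagine the symbols of a scheme spreading from the marked vertices at a speed of one edge per time unit, over a background filled with $g$. Until about time $\ell/2$ different symbols do not meet, and the links are unified everywhere except at the moving front. We show that each instance can notice the front at no more than two times. If there are few instances, there is a period in which none of them notices it, and the approximation then tolerates the errors at the front.

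\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\pi$ be a scheme of a clause set $N$ with $k$ copies and $p$ occurrences of positive literals. Then $\lin(N)\ge\ell(\pi)/(25kp)$.
\end{theorem}

\begin{proof}
Let $n$ be the size of $\pi$. Let $N'$ be an instantiation of size $m$, and let $I$ be a Herbrand model of a linear strengthening of $N'$. Assume that $\ell(\pi)>25kpm$. Put $R=(2km+1)(2p+2)$. Since $k,p,m\ge1$, we have $2R+1\le24kpm+1<\ell(\pi)$.

If $\delta(v)\le R$, all marked vertices within distance $R$ of $v$ therefore carry the same symbol $c(v)$. Moreover $c(v)=c(v')$ for adjacent vertices at which $c$ is defined. Predicate occurrences are adjacent only to one another. In the rest of the proof, $v$ and $v'$ range over the other vertices, so $c(v)\in\Sigma$.

\medskip\noindent\emph{Step 1: choosing a period.}
For each copy and each $\tau$ in its cover, define two \emph{critical values}, where they exist:
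\begin{align*}
\alpha(\tau)&=\max\{\delta(v)\mid \tau\text{ exposes }v\text{ with a symbol other than }g\},\\
\beta(\tau)&=\min\{\delta(v)\mid \tau\text{ exposes }v\text{ with }g,\ \delta(v)\le R,\ c(v)\ne g\}.
\end{align*}
There are at most $2km$ critical values. The interval $(0,R]$ splits into $2km+1$ intervals of length $2p+2$. So one of these, say $J=(j-p-1,\,j+p+1]$, contains no critical value.

\medskip\noindent\emph{Step 2: sets of terms.}
Choose $D$ such that $D-(p+1)n$ is positive and bounds the depth of all $(x,w)$ for which $w$ is a position of $x\tau$ for one of the above $\tau$. For $0\le d\le p+1$, call a vertex \emph{$d$-deep} if its depth exceeds $D-dn$, and define
\[
\Lambda_d(v)=
\begin{cases}
\Sigma & \text{if $v$ is $d$-deep, and otherwise:}\\
\{c(v)\} & \text{if }\delta(v)\le j-d,\\
\{c(v),g\} & \text{if }j-d<\delta(v)\le j+d,\\
\{g\} & \text{if }\delta(v)>j+d.
\end{cases}
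\]
Let $X_d(v)$ be the set of ground terms whose symbol at each position $w$ belongs to $\Lambda_d(v\cdot w)$. It is non-empty, because deep vertices admit a constant.

Let $d\le p$, and let $v,v'$ be equal or adjacent. If $v$ is $d$-deep, then $v'$ is $(d+1)$-deep by Lemma~\ref{lem:paths}(i). If $\delta(v)\le j+d$, then $\delta(v')\le j+d+1\le R$ and $c(v')=c(v)$. If $\delta(v)>j-d$, then $\delta(v')>j-d-1$. Hence $\Lambda_d(v)\subseteq\Lambda_{d+1}(v')$. The same applies to $v\cdot w$ and $v'\cdot w$, so
\begin{equation}\label{eq:slack}
X_d(v)\subseteq X_{d+1}(v')\qquad\text{if $v,v'$ are equal or adjacent.}
\end{equation}
Directly from the definition, for a symbol $h$ of arity $i$,
\begin{equation}\label{eq:split}
X_d(v)=h(X_d(v\cdot1),\dots,X_d(v\cdot i))\qquad\text{if }\Lambda_d(v)=\{h\}.
\end{equation}
Define an assignment in $\Pow(I)$ by $\xi_d(x)=X_d(x,\varepsilon)$. A marked vertex admits only its own symbol. So by~\eqref{eq:split}, the $i$-th argument of an atom $A$ of $\pi$ has the value $X_d(A\cdot i)$ under $\xi_d$.

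\medskip\noindent\emph{Step 3: exposed vertices admit one symbol.}
Let $\tau$ belong to the cover of a copy, and suppose $\tau$ has a ground instance $\theta$ with $x\theta\in\xi_d(x)$ for all variables $x$ of the copy. We claim that $\Lambda_d(v)$ is a singleton for every $v$ exposed by $\tau$.

Exposed vertices are not deep, and each is exposed with a symbol that $\Lambda_d$ admits. Hence $\alpha(\tau)\le j+d$ and $\beta(\tau)>j-d$ where these values exist. Suppose an exposed $v$ admits two symbols. Then $j-d<\delta(v)\le j+d$ and $c(v)\ne g$. If $v$ is exposed with $c(v)$, then $\alpha(\tau)\ge\delta(v)$, so $\alpha(\tau)\in J$. If it is exposed with $g$, then $\beta(\tau)\le\delta(v)$, so $\beta(\tau)\in J$. Both contradict the choice of $J$.

\medskip\noindent\emph{Step 4: every copy $C$ is true under every $\xi_d$.}
We build a grounding substitution $\theta$ for $C$ from the top down, starting at the vertices $(x,\varepsilon)$. At a vertex $v$ that is not $d$-deep, put $c(v)$ if $\delta(v)\le j-d$, and put $g$ otherwise. This process reaches finitely many $d$-deep vertices $z_1,z_2,\dots$. At $z_i$ put any ground term of height $2iD$. Then $x\theta\in\xi_d(x)$ for all variables $x$ of $C$.

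Choose $\tau$ in the cover of $C$ with instance $\theta$. By Step~3 and~\eqref{eq:split}, $\xi_d(x)$ is the value of $x\tau$ when the variable occurrence at each position $w$ is given the set $X_d(x,w)$. We check that two occurrences of the same variable, at vertices $v\ne v'$, are given the same set.

The substitution $\theta$ has the same subterm $u$ at $v$ and $v'$. If no $z_i$ lies below $v$, then $u$ has height less than $D$. Otherwise its height is between $2iD$ and $2iD+D$, where $i$ is the largest index with $z_i$ below $v$. The same holds for $v'$. No $z_i$ lies below both vertices, so none lies below either. Now suppose $\delta(v\cdot w)>j-d$ for some position $w$ of $u$. By Lemma~\ref{lem:paths}(ii), the construction would have continued with $g$ from $v\cdot w$ down to a deep vertex, which is impossible. So every position of $u$ admits just one symbol, and $X_d(v)=\{u\}$. Likewise $X_d(v')=\{u\}$.

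Thus there is an assignment in $\Pow(I)$ under which each $x\tau$ has the value $\xi_d(x)$. By Lemma~\ref{lem:power}, $\Pow(I)\models C\tau$. Hence $C$ is true under $\xi_d$.

\medskip\noindent\emph{Step 5: the contradiction.}
Let $T_d$ be the set of positive literal occurrences of $\pi$ that are true under $\xi_d$. By~\eqref{eq:slack}, $T_0\supseteq T_1\supseteq\dots\supseteq T_{p+1}$, so $T_d=T_{d+1}$ for some $d\le p$. By Step~4 we can choose in every copy a literal that is true under $\xi_d$. The chosen literals contain a link $(A,B)$. The atom $A$ is then true under $\xi_{d+1}$, and the atom $B$ is false under $\xi_d$. But~\eqref{eq:slack} gives $X_d(B\cdot i)\subseteq X_{d+1}(A\cdot i)$ for every argument $i$, so the truth of $A$ implies the truth of $B$.\qed
\end{proof}

In particular, a scheme that fails only because of the occurs check is fatal. The divergence example of~\cite{TW17} is a special case of the following.

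\begin{corollary}\label{cor:infinite}
If $\lin(N)$ is finite, then $N$ has a model over infinite trees.
\end{corollary}

\begin{proof}
Otherwise, by propositional compactness, finitely many instances of clauses of $N$ over infinite trees are unsatisfiable. Take a copy for each, and link all atom occurrences that become complementary. This is a scheme with a unifier over infinite trees. Apply Lemma~\ref{lem:paths}(iv) and Theorem~\ref{thm:lower}.\qed
\end{proof}

\subsubsection{The Upper Bound.}
Covers for the copies of a scheme \emph{block} the scheme if, for every choice of one substitution from each cover, the two instantiated atoms of some link carry different function symbols at a common position.

\begin{lemma}[Blocking]\label{lem:block}
A scheme of size $n$ with finite clash distance $\ell$ is blocked by covers with at most $|\Sigma|n^2\ell$ substitutions in total. These substitutions are linear and expose only vertices of depth at most $n^2$.
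\end{lemma}

\begin{proof}
By Lemma~\ref{lem:paths}(iii) there is a path $v_0,\dots,v_\ell$ of depth at most $n^2$ between marked vertices with different symbols. Label each marked vertex by its symbol. We label further vertices one at a time, so that every newly labelled $(x,w)$ satisfies:
\begin{enumerate}
\item[(a)] $x$ is not a padding variable, and if $w=w'i$, then $(x,w')$ already has a label of arity at least $i$;
\item[(b)] $(x,w)$ has a neighbour that already has the same label.
\end{enumerate}
Process the edges of the path in order. Suppose $v_{t-1}$ is labelled. Write $v_{t-1}=A\cdot q$ and $v_t=B\cdot q$, where $A,B$ are the ends of a link in either order. By~(a), $A\cdot q'$ has a label of arity at least $i$ for every prefix $q'i$ of $q$. Go through all prefixes $q'$ of $q$ by increasing length. If $B\cdot q'$ is unlabelled, give it the label of $A\cdot q'$. If it has a different label, stop altogether. This respects (a) and (b), and it labels at most $n^2$ new vertices per edge. The process must stop, since otherwise $v_\ell$ would have the label of $v_0$. We end with at most $n^2\ell$ newly labelled vertices and an edge whose ends have different labels.

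For a copy $C$, let $z_1,\dots,z_t$ be the labelled vertices that belong to its variables, in the order of labelling. Its cover contains the linear substitution that exposes exactly $z_1,\dots,z_t$, each with its label. For each $i$ and each $h\in\Sigma$ other than the label of $z_i$, the cover also contains the linear substitution that exposes $z_1,\dots,z_{i-1}$ with their labels, $z_i$ with $h$, and nothing else. We say that it \emph{deviates} at $z_i$. By~(a) these substitutions exist, and they form a cover: compare a grounding substitution with the labels in order, up to the first difference. The total number is at most $n+(|\Sigma|-1)n^2\ell\le|\Sigma|n^2\ell$.

Choose a substitution for each copy. If none deviates, the edge with different labels gives the required position. Otherwise let $z$ be the earliest labelled vertex at which a chosen substitution deviates. Every earlier vertex is marked or exposed with its label. So the edge provided by~(b) for $z$ gives the required position.\qed
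\end{proof}

For a Horn set, a \emph{tree scheme} is a finite tree of copies whose root has no head and in which every premise of a copy is linked to the head of a child of its own. There are no other copies or links. It is a scheme: following chosen premises down from the root, we reach a child in which the head was chosen.

\begin{lemma}\label{lem:horn}
Let $N'$ be an instantiation of a Horn set $N$. If its covers block all tree schemes of $N$, then all mslH approximations of $N'$ are satisfiable.
\end{lemma}

\begin{proof}
Otherwise $\skt(N')$ is unsatisfiable by Lemma~\ref{lem:skeleton}. Take a ground derivation tree of a contradiction from this Horn set. It determines a tree scheme of $N$ and a substitution from the cover of each copy. For every link, the skeletons of the two instantiated atoms have a common ground instance. So this scheme is not blocked.\qed
\end{proof}

A \emph{tree set} consists of the clauses of a tree scheme in which different links have different predicates. Every tree scheme becomes a tree set, with the same clash distance, if we rename its predicates link by link. Tree sets thus isolate the task of removing one Horn refutation.

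\begin{theorem}[Cost of One Refutation]\label{thm:tree}
Let $N$ be a tree set of size $n$ whose tree scheme has clash distance $\ell\le\infty$. Then
\[
\frac{\ell}{25n^2}\ \le\ \lin(N)\ \le\ \apr(N)\ \le\ |\Sigma|\,n^2\,\ell .
\]
In particular, $\apr(N)\le25|\Sigma|n^4\lin(N)$.
\end{theorem}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:lower}. Up to renaming, $N$ has only one tree scheme, and this scheme uses every clause once. For finite $\ell$, the covers of Lemma~\ref{lem:block} therefore form an instantiation to which Lemma~\ref{lem:horn} applies.\qed
\end{proof}

A Horn set is \emph{non-recursive} if its predicates can be ordered so that every head predicate is greater than the predicates of the premises of its clause.

\begin{theorem}[Non-Recursive Horn Sets]\label{thm:nonrec}
For a non-recursive Horn set $N$ of size $n$, the following are equivalent:
(i)~$\lin(N)$ is finite;
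(ii)~$N$ has a model over infinite trees;
(iii)~$\apr(N)$ is finite.
In this case $\apr(N)\le2^{2^{2^{O(n)}}}$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Corollary~\ref{cor:infinite}. Assume (ii). Then no scheme has a unifier over infinite trees, so all clash distances are finite by Lemma~\ref{lem:paths}(iv).

Predicates decrease along each branch of a tree scheme. A copy in a given tree scheme is therefore determined by the set of premise occurrences of $N$ through which its branch passes. So every tree scheme has size at most $n2^n$. Put $H=(n2^n)^2$. Cover each clause of $N$ by all linear substitutions, up to renaming, whose values have function symbols only at positions of length less than $H$ and variables only at positions of length $H$.

Let $\tau$ be such a substitution for a copy in a tree scheme. Take a ground instance of $\tau$. It is also an instance of a substitution $\tau'$ from Lemma~\ref{lem:block}. As $\tau'$ is linear and exposes only vertices of depth at most $H$, $\tau$ is itself an instance of $\tau'$. Hence the new covers block every tree scheme, and Lemma~\ref{lem:horn} applies. Each variable has $2^{O(H)}$ possible positions of length less than $H$, so the instantiation has size at most $n(|\Sigma|+1)^{n2^{O(H)}}$.\qed
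\end{proof}

\section{Hard Clause Sets with Two-Element Models}\label{sec:hard}

The clause sets of this section use $\Sigma=\{f/2,a/0,b/0\}$. The \emph{parity model} has domain $\{0,1\}$ and interprets $f$ as addition modulo $2$, $a$ as $0$, $b$ as $1$, and $P$ as $\{0\}$. Both families contain the clause $P(f(x,x))$. We say that its instance $P(f(e,e))$ \emph{contains} a ground term $u$ if $u$ is an instance of $e$.

\begin{lemma}[Changing a Leaf]\label{lem:leaf}
Let $I$ be a Herbrand model of a linear strengthening of $N'$. Suppose $P(f(e,e))\in N'$ contains two terms $u,u'$ that differ only in the constants at some leaves. Let $u''$ result from $u$ by changing one of these leaves to its value in $u'$. Then $P(f(u,u''))$ and $P(f(u'',u))$ belong to $I$.
\end{lemma}

\begin{proof}
Let $u=e\theta$. The changed leaf lies at or below an occurrence of a variable $y$ of $e$. Assign to $y$ the set consisting of $y\theta$ and its changed version, and to every other variable $z$ the set $\{z\theta\}$. The value of $e$ in $\Pow(I)$ then contains $u$ and $u''$. Apply Lemma~\ref{lem:power}.\qed
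\end{proof}

\subsubsection{Two Unit Clauses.}
Consider the following pairs of terms, with $i$ ranging over $0,\dots,n-1$:
\[
(x_0,\,y_0),\quad
(f(x_{i+1},z_{i+1}),\,x_i),\quad
(y_i,\,f(z_{i+1},y_{i+1})),\quad
(a,\,x_n),\quad
(y_n,\,b).
\]
Write $[e]=e$ and $[e_1,e_2,\dots,e_m]=f(e_1,[e_2,\dots,e_m])$. Let $s_n$ be the list of the left components, and let $t_n$ be the list of the right components in the same order. Define
\[
U_n=\{\,P(f(x,x));\ \ P(f(s_n,t_n))\imp\,\}.
\]
This set has size $O(n)$, and a single Linear step takes it into mslH.

\begin{theorem}[Two Unit Clauses]\label{thm:units}
The set $U_n$ has a two-element model, and $5\cdot2^n\le\lin(U_n)\le\apr(U_n)<\infty$. For every set $N$ of two unit clauses of total size $n$, either $\lin(N)=\infty$ or $\apr(N)\le|\Sigma|n^22^n$.
\end{theorem}

\begin{proof}
Two unit clauses either form a tree set or have a satisfiable skeleton. So the last claim follows from Theorem~\ref{thm:tree} and Lemmas~\ref{lem:skeleton} and~\ref{lem:paths}(iv).

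Every variable of $s_n$ and $t_n$ occurs once in each of them, and $b$ occurs once altogether. Hence $f(s_n,t_n)$ has the value $1$ in the parity model, which therefore satisfies $U_n$. A unifier of $s_n$ and $t_n$, even over infinite trees, would satisfy $x_0=y_0$, then inductively $x_{i+1}=z_{i+1}=y_{i+1}$, and finally $a=b$. So $\apr(U_n)$ is finite.

For the lower bound, replace each variable with index $i$ by a complete binary $f$-tree of height $n-i$. Its leaves are new placeholders, called \emph{cells} and named by the variable and their position. Put $L=5\cdot2^n-2$. There are $2(2^{n+1}-1)+(2^n-1)=L-1$ cells. The terms $s_n$ and $t_n$ become trees of the same shape. The leaves of the first are $a$ and the cells, and those of the second are $b$ and the cells, each exactly once.

For every leaf position, draw an arrow from the leaf of the first tree to the leaf of the second. We claim that the arrows lead from $(x_i,w)$ to $(y_i,w)$ in $5\cdot2^i-4$ steps. For $i=0$ there is a direct arrow. The induction step is
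\begin{multline*}
(x_{i+1},w)\to(x_i,1w)\to^*(y_i,1w)\to(z_{i+1},w)\\
\to(x_i,2w)\to^*(y_i,2w)\to(y_{i+1},w).
\end{multline*}
So $L$ steps lead from $a$ to $b$. Every cell has one outgoing arrow and $b$ has none, so this walk repeats no cell. It therefore enumerates all cells as $c_1,\dots,c_{L-1}$ and all leaf positions as $q_1,\dots,q_L$.

For $0\le j\le L$, let $u_j$ be the tree of the common shape with $a$ at $q_1,\dots,q_j$ and $b$ at the other leaves. For $j<L$, put $a$ into the cells $c_1,\dots,c_j$ and $b$ into the others. This turns $s_n$ into $u_{j+1}$ and $t_n$ into $u_j$. Hence $P(f(u_{j+1},u_j))$ is false in every model of an instantiation of $U_n$.

Now let an instantiation have a satisfiable linear strengthening. If an instance of $P(f(x,x))$ in it contained $u_j$ and $u_{j'}$ with $j<j'$, then Lemma~\ref{lem:leaf}, applied at $q_{j+1}$, would make $P(f(u_{j+1},u_j))$ true. So there are at least $L+1$ instances of the first clause, and at least one of the second.\qed
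\end{proof}

The example also affects the search for refutations. The fairness criterion proposed in~\cite{TW15} prefers refutations of small term depth.

\begin{corollary}
There is an unsatisfiable set of four unit clauses of size $O(n)$ with the following property. A run that in each round tries to lift one conflicting core of least term depth, and refines on failure, does not terminate before it has created $5\cdot2^n-1$ instances of one clause.
\end{corollary}

\begin{proof}
The terms $f(u_{j+1},u_j)$ have height $O(n)$. Add to $U_n$ the clauses $Q(t)$ and $Q(t)\imp$, where $t$ is a ground term of greater height and of size $O(n)$. While there are at most $L$ instances of $P(f(x,x))$, one of them, say $P(f(e,e))$, contains $u_j$ and $u_{j'}$ with $j<j'$. Then $f(u_{j+1},u_j)$ is an instance of $\skt(f(e,e))$. The pieces of $P(f(e,e))$ derive $P(f(u_{j+1},u_j))$ using only subterms of this atom. So the approximation has a core of smaller depth than $t$. No such core contains $Q(t)\imp$. It cannot be lifted, because the other three input clauses are satisfiable.\qed
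\end{proof}

\subsubsection{Non-Recursive Horn Sets.}
When many schemes share a clause, one cover has to deal with all of them. Let $H_n$ consist of the following clauses, with $0\le i<n$:
\begin{gather*}
P(f(x,x));\qquad F_0(f(x,z),f(y,z),x,y);\qquad F_0(f(z,x),f(z,y),x,y);\\
F_i(x,y,x',y'),\,F_i(x',y',x'',y'')\imp F_{i+1}(x,y,x'',y'');\\
F_n(x,y,a,b),\,P(f(x,y))\imp .
\end{gather*}

\begin{theorem}[Triple Exponential Cost]\label{thm:triple}
The set $H_n$ is a non-recursive Horn set of size $O(n)$ with a two-element model, and
\[
2^{2^{2^n}}\le\lin(H_n)\le\apr(H_n)<\infty .
\]
\end{theorem}

\begin{proof}
The parity model satisfies $H_n$ if $F_i(x,y,x',y')$ is interpreted as $x+y=x'+y'$. Over finite or infinite trees, the least interpretation of $F_i(x,y,x',y')$ says that $y$ results from $x$ by replacing a subtree $x'$ at a position of length $2^i$ by $y'$. Thus $F_n(x,y,a,b)$ implies $x\ne y$, and $H_n$ has a model over infinite trees. By Theorem~\ref{thm:nonrec}, $\apr(H_n)$ is finite.

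Let $I$ be a Herbrand model of a linear strengthening of an instantiation of $H_n$. There are $2^{2^{2^n}}$ complete binary trees of height $2^n$ with leaves from $\{a,b\}$. Suppose one instance of $P(f(x,x))$ contains two of them. Lemma~\ref{lem:leaf} gives two such trees that differ in exactly one leaf and satisfy $P(f(\cdot,\cdot))$ in both orders. In one of the orders they also satisfy $F_n(\cdot,\cdot,a,b)$ in $I$. This violates the last clause.\qed
\end{proof}

\subsubsection{Dismatching Constraints.}
The calculus of~\cite{TW17} works with clauses $(C;\varphi)$, where $\varphi$ is a conjunction of constraints $s\ne t$, read as ``$s$ is not an instance of $t$''. The term $t$ is \emph{straight}: it is linear and its function symbols lie on one branch. A refinement step replaces $(C;\varphi)$ by $(C;\varphi\wedge x\ne t)$ and $(C;\varphi)\{x\mapsto t\}$, for a straight $t$ with fresh variables. The approximation produces positive linear clauses. Apart from the Monadic rule, each of its rules replaces a clause by clauses from which it follows by resolution or by identifying two variables, and constraints are copied like premises. The first claim below holds for every signature admitted in Section~\ref{sec:approx}.

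\begin{theorem}[Dismatching Constraints]\label{thm:sdc}
Suppose $m$ such refinement steps lead from an unconstrained set $N$ to a set with a satisfiable approximation. Then $m+1\ge\ell(\pi)/(25kp)$ for every scheme $\pi$ of $N$ with $k$ copies and $p$ occurrences of positive literals. If $N=U_n$, then $m+1\ge5\cdot2^n-1$. If $N=H_n$, then $m+1\ge2^{2^{2^n}}$.
\end{theorem}

\begin{proof}
Let $I$ be a Herbrand model of the approximation. Read $s\ne t$ as a premise $K_t(s)$, and interpret $K_t$ in $I$ by the non-instances of $t$. The approximation is then a linear strengthening of the refined set, so $\Pow(I)$ satisfies the refined set. Every refined clause has the form $(C\tau;\varphi)$ with $C\in N$ and $\tau$ linear, and the left sides of its constraints are linear.

A step applied to $(C\tau;\varphi)$ splits its groundings according to whether they are instances of the linear substitution $\tau\{x\mapsto t\}$. Repeat the proof of Theorem~\ref{thm:lower} with $m+1$ in place of $m$, and use these $m$ substitutions in place of the covers in Steps 1--3. Only Step~4 changes. Let $\Theta$ be the set of all groundings $\theta$ of a copy $C$ with $x\theta\in\xi_d(x)$ for all its variables. By Step~3 and linearity, each of the splitting substitutions for $C$ has either all members of $\Theta$ as instances or none. Hence all of $\Theta$ ends up in one refined clause $(C\tau;\varphi)$. Give each variable in the values of $\tau$ the set $X_d(v)$ of its vertex $v$. Every choice of elements from these sets comes from a member of $\Theta$ and so solves $\varphi$. The premises $K_t(s)$ are therefore true, and $C$ is true under $\xi_d$.

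For $U_n$ and $H_n$, note that $m$ steps split $P(f(x,x))$ into at most $m+1$ constrained instances. Lemma~\ref{lem:leaf} remains valid for them. Indeed, among terms that differ only in constants, a straight constraint depends on at most one leaf. At this leaf $u''$ agrees with $u$ or with $u'$, so $u''$ satisfies the constraints too. The counting arguments of Theorems~\ref{thm:units} and~\ref{thm:triple} now apply unchanged.\qed
\end{proof}

\section{Future and Related Work}\label{sec:future}

The equivalence in Theorem~\ref{thm:nonrec} does not extend to recursive sets. The clauses $R(x,x)$; $R(g(x),g(y))\imp R(x,y)$; $R(g(x),a)\imp$ have a model over infinite trees but no finite model, so no instantiation has a satisfiable mslH approximation~\cite{TVW19}. For recursive and non-Horn sets we have proved only the lower bound. It also remains open whether a strategy driven by conflicting cores stays within a polynomial factor of the optimum in Theorem~\ref{thm:tree}.

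\subsubsection{Related Work.}
The closest results are the divergence example of Teucke and Weidenbach~\cite{TW17} and the finite model property of mslH due to Teucke, Voigt and Weidenbach~\cite{TVW19}. Corollary~\ref{cor:infinite} and Theorem~\ref{thm:nonrec} turn the first into a general obstruction and show that it is the only one for non-recursive Horn sets. The second gives no information on $U_n$ and $H_n$, which have two-element models. We know of no earlier bounds on the least number of instances the calculus needs. The reflexive relation splitting of~\cite{TVW19} is not a logical strengthening and lies outside our general theorem. It concerns binary predicates, which $U_n$ and $H_n$ do not contain.

Several of our tools are borrowed. Gautam~\cite{Gautam57} studied the preservation of linear identities in algebras of subsets. Interpreting variables by sets of terms underlies the set-based analysis of Heintze and Jaffar~\cite{HJ90}, and Goubault-Larrecq~\cite{GL05} approximates Horn clauses in the closely related class $\mathcal{H}_1$. The role of linearity in avoiding the occurs check is well known in logic programming~\cite{AP94}. Schemes are the matings of Andrews~\cite{Andrews81} and the spanning connections of Bibel~\cite{Bibel81} with unifiability dropped.

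Explaining a unification failure by a path appears in the work of Le Chenadec~\cite{LeChenadec89} and of Choppella and Haynes~\cite{CH03}. The clash distance measures paths of this kind, and Lemma~\ref{lem:paths} adapts standard facts about them. The new point is that their length determines the cost of refinement. A doubling of path lengths similar to that in $U_n$ occurs in Calegari's long periodic orbits~\cite[Example~4.3]{Calegari}. Finally, non-unifiable terms can always be separated in a finite algebra~\cite{Hobby16,BM17}. For two unit clauses, then, a finite model exists even when the occurs check makes the cost of instantiation infinite.

To conclude, the clash distance determines, up to a polynomial factor, how many instances it takes to remove one Horn refutation, and the mslH approximation is optimal for this task among all linear strengthenings, up to the same kind of factor. A single repeated variable in a head can already force exponentially many instances. To avoid these bounds, a calculus has to keep some non-linear positive literals, use transformations that are not logical strengthenings, or refine by something other than instances and straight constraints. For $U_n$, distinguishing terms by the parity of their number of $b$'s would be enough.

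\begin{thebibliography}{99}

\bibitem{Andrews81}
P.~B. Andrews. Theorem proving via general matings. \emph{Journal of the ACM} 28(2), 1981.

\bibitem{AP94}
K.~R. Apt and A.~Pellegrini. On the occur-check-free Prolog programs. \emph{ACM Transactions on Programming Languages and Systems} 16(3), 1994.

\bibitem{Bibel81}
W.~Bibel. On matrices with connections. \emph{Journal of the ACM} 28(4), 1981.

\bibitem{BM17}
S.~Bova and F.~Mogavero. Herbrand property, finite quasi-Herbrand models, and a Chandra-Merlin theorem for quantified conjunctive queries. In \emph{LICS}, 2017.

\bibitem{Calegari}
D.~Calegari. Denominator bounds in Thompson-like groups and flows. arXiv:math/0609573.

\bibitem{CH03}
V.~Choppella and C.~T. Haynes. Source-tracking unification. In \emph{CADE-19}, 2003.

\bibitem{Gautam57}
N.~D. Gautam. The validity of equations of complex algebras. \emph{Archiv f\"ur mathematische Logik und Grundlagenforschung} 3, 1957.

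\bibitem{GL05}
J.~Goubault-Larrecq. Deciding $\mathcal{H}_1$ by resolution. \emph{Information Processing Letters} 95(3), 2005.

\bibitem{HJ90}
N.~Heintze and J.~Jaffar. A finite presentation theorem for approximating logic programs. In \emph{POPL}, 1990.

\bibitem{Hobby16}
D.~Hobby. Term inequalities in finite algebras. arXiv:1601.04911, 2016.

\bibitem{Huet76}
G.~Huet. \emph{R\'esolution d'\'equations dans des langages d'ordre $1,2,\dots,\omega$}. Th\`ese d'\'Etat, Universit\'e Paris VII, 1976.

\bibitem{LeChenadec89}
P.~Le Chenadec. On the logic of unification. \emph{Journal of Symbolic Computation} 8, 1989.

\bibitem{TVW19}
A.~Teucke, M.~Voigt and C.~Weidenbach. On the expressivity and applicability of model representation formalisms. In \emph{FroCoS}, 2019. arXiv:1905.03651.

\bibitem{TW15}
A.~Teucke and C.~Weidenbach. First-order logic theorem proving and model building via approximation and instantiation. In \emph{FroCoS}, 2015. arXiv:1503.02971.

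\bibitem{TW17}
A.~Teucke and C.~Weidenbach. Decidability of the monadic shallow linear first-order fragment with straight dismatching constraints. In \emph{CADE-26}, 2017. arXiv:1703.02837.

\bibitem{TW20}
A.~Teucke and C.~Weidenbach. SPASS-AR: A first-order theorem prover based on approximation-refinement into the monadic shallow linear fragment. \emph{Journal of Automated Reasoning} 64, 2020.

\end{thebibliography}

\end{document}
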